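# Anytime Reliability Below the Critical Rate, with Exact Tracking Thresholds for Sufficiently Noisy Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking an unstable plant across a noisy link requires a causal code whose error probability decays exponentially with delay. Without feedback, the best exponent has been known only above the critical rate, while the mean square threshold for a scalar plant is decided below it. We consider memoryless binary-input output-symmetric channels with finitely many outputs and Bhattacharyya parameter $\zeta$. We prove that the best exponent is $1-\log_2(1+\zeta)-R$ at every rate $R$ from $h\big(\frac12-\frac{\sqrt\zeta}{1+\zeta}\big)$ up to the critical rate, where $h$ is the binary entropy. This interval is nonempty for every erasure channel and whenever $\zeta\ge0.45$. The converse covers nonlinear, time-varying and randomized codes, and time-invariant linear codes attain it. Consequently, for $\zeta\ge0.64$, a scalar plant with pole $\lambda$, worst-case bounded noise and $n$ channel uses per step can be tracked in mean square if $|\lambda|^3<(2/(1+\zeta))^n$, and cannot if the inequality is reversed. On erasure channels with erasure probability at least $0.74$, the same holds for plants with two unstable poles $|\lambda_1|\ge|\lambda_2|$, with $|\lambda_1|^3|\lambda_2|$ on the left.

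## I. Introduction

When the sensor of an unstable plant reports over a noisy channel, a decoding mistake is amplified by the plant until it is corrected. Sahai and Mitter [1], [2] showed that the appropriate requirement on the code is therefore *anytime reliability*: the probability of an error $d$ steps in the past must decay exponentially in $d$. To track a scalar plant with pole $\lambda$ in mean square, one needs $\log|\lambda|$ bits per step and an exponent of $2\log|\lambda|$ per step. The question of which plants can be tracked is thus a question about the best exponent at a given rate.

A good deal is now known about constructing such codes. Schulman [3] introduced tree codes with a distance guarantee. Sukhavasi and Hassibi [4] showed that random time-invariant linear codes are anytime reliable, decoded them efficiently over the erasure channel, and gave sufficient conditions for vector plants. They later showed that these codes attain the random coding and expurgated exponents [5]. Sequential decoding is studied in [6], and explicit asymptotically good tree codes have recently appeared [7], [8].

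Less is known about converses. Pinsker [9] proved the sphere-packing bound for codes with delay, and it was extended to general channels in [10], [11]. This settles the exponent above the critical rate. However, the mean square threshold for a scalar plant is decided below the critical rate on every channel considered here (Appendix D). To our knowledge, the exact threshold without feedback has not been determined for any of them.

For block codes on the binary symmetric channel, Barg and McGregor [12] and Burnashev [13] proved that random coding remains optimal on an interval below the critical rate. They built on the linear programming bound [14] and on distance distribution estimates such as those of Litsyn [15]. These are the closest antecedents of our result, but they do not apply to anytime codes. A truncated anytime code is a very poor block code, since paths that split near the end are always close. One has to find many close paths that split *early*, and then show that their error events do not overlap too much.

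This paper makes three contributions.

1. We prove a linear programming upper bound on the anytime exponent. It is exact from a rate $R_{LP}$, which depends only on $\zeta$, up to the critical rate, and in the limit of zero rate.
2. We obtain the exact mean square tracking threshold for scalar plants when $\zeta\ge0.64$. This includes erasure probabilities of at least $0.64$ and crossover probabilities in $[0.116,\frac12)$.
3. For erasure probability at least $0.74$, we obtain the exact mean square threshold for a class of vector plants that contains all those with two unstable poles. There the design of [4], which protects all modes with one code, is optimal.

Section II sets up the problem. Sections III and IV state the results for codes and for plants. Sections V and VI prove the two converses, and Section VII gives examples.

## II. Problem Setup

We use the following notation.

1. Logarithms are to base 2, $h$ is the binary entropy, $H$ is Shannon entropy and $KL$ is relative entropy.
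2. For a matrix $A$, $\|A\|$ is the spectral norm. For a number $a$, $A\succeq a$ means that $A-a\mathbf 1\mathbf 1^T$ is positive semidefinite.
3. $x^+=\max(x,0)$.

The channel is memoryless, with binary input, a finite output alphabet and output laws $W_0,W_1$. An involution of the outputs exchanges $W_0$ and $W_1$. There is no feedback. We assume that $\zeta=\sum_z\sqrt{W_0(z)W_1(z)}$ lies in $(0,1)$, and put
$$R_0=\log\frac2{1+\zeta},\qquad W_*=\frac{\sqrt{W_0W_1}}{\zeta},\qquad V_x=\frac{W_x+\zeta W_*}{1+\zeta}.$$
The critical rate $R_c$ is the mutual information of the channel $V$ under a uniform input, and $E_c=KL(V_0\|W_0)$. Appendix D shows that
$$R_c+E_c=R_0,\qquad R_c\ge R_0/2. \tag{1}$$

A causal code of rate $R=k/n\le1$ receives $k$ independent uniform bits $b_t$ in slot $t$. It then sends $n$ channel inputs $c_t$ that depend on $b_{1:t}$. The encoder and decoder may share unlimited randomness.

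**Definition 1 (Anytime exponent).** A code has exponent $\beta$ if, for some constant $K$,
$$P\big(\hat b_{1:s|t}\ne b_{1:s}\big)\le K2^{-\beta n(t-s)}\quad\text{for all } s\le t .$$
$E_a(R)$ is the supremum of $\beta$ over codes of rate at least $R$.

The plant is
$$x_{t+1}=Fx_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_0=0,$$
with $(F,C)$ observable. The noises are arbitrary sequences subject to fixed positive bounds on $\|w_t\|_\infty$ and $\|v_t\|_\infty$. At each step the observer sends $n$ channel inputs, based on $y_{0:t}$, to an estimator.

**Definition 2 (Tracking).** For $\eta>0$, the plant is $\eta$-trackable if some observer and estimator, possibly randomized, keep $\mathbb E\|x_t-\hat x_t\|^\eta$ bounded uniformly over $t$ and the noise sequences.

This is the problem to which [4] reduces stabilization. A controller could also signal channel outputs back through the plant [1]. Such schemes use feedback, and our converses do not cover them.

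## III. Upper Bounds on the Anytime Exponent

For $0<\delta<\frac12$ let
$$R_{LP}(\delta)=h\Big(\tfrac12-\sqrt{\delta(1-\delta)}\Big),\qquad e(\delta)=1-h(\delta)+\delta\log\frac1\zeta .$$
The minimum of $e$ is $R_0$, attained at $\delta_0=\zeta/(1+\zeta)$. We write $R_{LP}$ for $R_{LP}(\delta_0)$.

**Theorem III.1 (The anytime exponent).** If $\delta_0\le\delta<\frac12$ and $R\ge R_{LP}(\delta)$, then
$$E_a(R)\le\max\{E_c,\ e(\delta)-R\}. \tag{2}$$
Moreover,
$$E_a(R)=R_0-R\qquad\text{for } R_{LP}\le R\le R_c. \tag{3}$$

Achievability in (3) is known [5], and the argument is short. Let $c_t=\sum_{j\ge0}G_jb_{t-j}$ with independent uniform binary matrices $G_j$. Let $A_d$ be the sum of $\zeta^{\text{weight}}$ over the codewords of all $d$-slot messages whose first block is nonzero. Each such codeword is uniformly distributed, so $\mathbb EA_d\le2^{-nd(R_0-R)}$. Hence $\sum_d2^{\beta nd}A_d<\infty$ almost surely when $\beta<R_0-R$. Under maximum likelihood decoding, $A_d$ bounds the probability that the earliest error has age $d$, for every message and every time.

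Letting $\delta\to\frac12$ in (2) and comparing with [5, Theorem 6.2] also gives $E_a(0^+)=\frac12\log(1/\zeta)$.

For vector plants we need codes that carry several independent streams, where stream $i$ has rate $R_i$ and its own exponent $\beta_i>0$.

**Theorem III.2 (Several streams over the erasure channel).** If a code for the binary erasure channel carries $p$ streams and $R_1>R_{LP}$, then
$$\beta_1+\sum_{i=1}^pR_i\le R_0+\max_i\Big(\sum_{j\ge i}R_j-\beta_i\Big)^+ .$$

We briefly outline the proof of Theorem III.1. A positive semidefinite kernel selects two random paths that split early, stay close, and have large joint entropy. We then draw a channel output halfway between them. The probability of such an output falls short of the union bound only if the output leaves exponentially many paths plausible. The main step, Lemma V.4, shows that this is too expensive when $\beta>E_c$. Its proof resamples part of the output, and recovers at least one bit of probability for each bit by which the list shrinks.

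## IV. Necessary and Sufficient Conditions for Tracking

Let $|\lambda_1|\ge\dots\ge|\lambda_p|>1$ be the unstable eigenvalues of $F$, with multiplicity, and let $r_i=\log|\lambda_i|$. The following reduction uses the ideas of [1], [2] and is proved in Appendix C.

**Lemma IV.1.** The plant is $\eta$-trackable, using a time-invariant linear code, if
$$|\lambda_1|^\eta\prod_{i=1}^p|\lambda_i|<\Big(\frac2{1+\zeta}\Big)^n. \tag{4}$$
Conversely, if it is $\eta$-trackable, there are $p$-stream codes with rates arbitrarily close to $r_i/n$ and exponents arbitrarily close to $\eta r_i/n$.

We say that (4) is *exact* for a class of plants if no plant in the class is $\eta$-trackable when the reverse strict inequality holds.

**Theorem IV.2 (Poles of equal modulus).** Condition (4) is exact for plants with $|\lambda_1|=\dots=|\lambda_p|$ whenever
$$R_{LP}\le\frac{p}{p+\eta}R_0\le R_c .$$
In particular it is exact

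- in mean square for one unstable pole, if $\zeta\ge0.64$;
- in mean square for a conjugate pair, and in the first moment for one unstable pole, if $\zeta\ge0.45$.

*Proof.* Suppose (4) is strictly reversed, and put $R=pr_1/n$, $\beta=\eta r_1/n$. Then $R+\beta>R_0$. Also $R>\frac p{p+\eta}R_0\ge R_{LP}$, and $\beta>\frac\eta{p+\eta}R_0\ge E_c$ by (1). Merging the streams of Lemma IV.1 would contradict (2). The numerical ranges are checked in Appendix D. ∎

**Theorem IV.3 (Poles of different moduli).** On a binary erasure channel with $R_{LP}\le R_0/(2\eta)$, condition (4) is exact for plants satisfying
$$|\lambda_i|^\eta\ge\prod_{j\ge i}|\lambda_j|\quad\text{for all } i. \tag{5}$$
In particular, for erasure probability at least $0.74$ it is exact in mean square for all plants with at most two unstable poles.

*Proof.* Suppose (4) is strictly reversed. By (5), $2\eta r_1\ge\eta r_1+\sum r_i>nR_0$, so $r_1/n>R_{LP}$. Again by (5), the last term in Theorem III.2 is arbitrarily small for the codes of Lemma IV.1. That theorem then gives $\eta r_1+\sum r_i\le nR_0$, a contradiction. ∎

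## V. Proof of Theorem III.1

### A. Finite Trees

An *$(N,T)$-tree* is a nonempty set of paths $b=(b_1,\dots,b_T)$ with labels $c_t(b_{1:t})\in\{0,1\}^N$. Each $b_t$ takes at most $2^N$ values. The tree is *$\beta$-good* if, for all $0\le r<s<t\le T$, a deterministic decoder recovers $b_{r+1:s}$ from $b_{1:r}$ and the outputs $z_{r+1:t}$, with error probability at most $2^{-\beta N(t-s)}$ on every path.

Goodness is preserved by taking a subset, fixing a prefix, truncating, or merging slots in groups of equal size. Limits below are taken as $\min(N,T)\to\infty$.

**Lemma V.1.** Suppose a code has rate $R$ and exponent $\beta_0>\beta$. For each $T$ there are arbitrarily large $N$ for which some $\beta$-good $(N,T)$-tree has at least $2^{RNT-1}$ paths.

*Proof.* Merge the slots of the code into slots of $N$ channel uses. A decoder that knows $b_{1:r}$ can simulate $z_{1:r}$. Let $\omega$ collect all randomness of the code and of these simulations. By Markov's inequality, a random pair $(b,\omega)$ violates one of the required bounds with probability at most $KT^32^{-(\beta_0-\beta)N}$. This is at most $\frac12$ for large $N$. Fix a suitable $\omega$ and delete the violating paths. ∎

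A *test law* on a tree is any joint law $Q$ of a path $B$ and an output sequence $Z$ such that $W(Z|c(B))>0$ almost surely. For a set $S$ of channel positions put
$$D(S)=-H(Z_S|B)-\mathbb E\log W(Z_S|c(B)).$$
This is the conditional divergence of $Z_S$ from the true channel. The *cost* $D$ is its value on all positions, and the *uncertainty* is $U=H(B|Z)$. If $2^{-\gamma}$ is the smallest positive transition probability, then $0\le D\le\gamma NT$.

For an interval $J$ of slots put
$$U_J=H(B_J|B_{<J},Z_J),\qquad D_J=-H(Z_J|B_{\le J})-\mathbb E\log W(Z_J|c(B)).$$
These are the uncertainty and cost of the law on $J$ given the prefix $B_{<J}$, averaged over that prefix. We use three elementary facts.

- **(F1)** For any partition into intervals, $U\le\sum U_J$ and $D\ge\sum D_J$.
- **(F2)** Conditioning on a random variable $\Phi$ and averaging changes each of these quantities by at most $H(\Phi)$.
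- **(F3)** If $Z_S$ always lies in a set, determined by $B$, whose true probability is at most $2^{-a}$, then $D(S)\ge a$.

### B. The Cost of a Long List

**Lemma V.2 (One channel use).** Let $B$ be a finite random variable and $c(B)\in\{0,1\}$. Every conditional law of a single output $Z$ that minimizes $I(B;Z)+D$ has $D\le E_c$.

The proof is in Appendix A.

**Lemma V.3 (Resampling).** For every test law and set $S$ of positions, there is a test law with the same distribution of $(B,Z_{S^c})$ whose uncertainty $\tilde U$ and cost $\tilde D$ satisfy
$$\tilde U-\tilde D\ge U-D,\qquad \tilde D\le D(S^c)+|S|E_c .$$

*Proof.* Maximize $U-D$ over the compact set of test laws with that marginal. Fix $i\in S$, and let $Z_{-i}$ be all the other outputs. Up to terms that depend only on the law of $(B,Z_{-i})$, the quantity $D-U$ equals
$$I(B;Z_i|Z_{-i})+\big[-H(Z_i|B,Z_{-i})-\mathbb E\log W(Z_i|c(B))\big].$$
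At the maximizer, Lemma V.2 therefore applies given each value of $Z_{-i}$, and the bracket is at most $E_c$. Sum over $i\in S$ and use $H(Z_S|B,Z_{S^c})\ge\sum_{i\in S}H(Z_i|B,Z_{-i})$. ∎

Call a test law *$\alpha$-rare* if, in every slot, $Z_t$ lies almost surely in a set $A_t(B_{1:t})$ whose true probability is at most $2^{-\alpha N}$. Such a law has $D\ge\alpha NT$. The next lemma says that any uncertainty must be paid for in addition.

**Lemma V.4.** Let $E_c<\alpha<\beta$. Uniformly over $\alpha$-rare laws on $\beta$-good trees, with $T$ a power of two,
$$D-U\ge(\alpha-o(1))NT .$$

*Proof.* Fix $\mu>0$ and call $U-(1+\mu)D$ the *value* of a law. Let $v$ be the limit superior of the value divided by $NT$, over the laws in the statement. Take a sequence attaining $v$. We show that along it $D\le(\alpha+o(1))NT$ and $U=o(NT)$.

*Step 1: the cost is additive.* Cut the slots into $P=2^{\lfloor(\log T)/2\rfloor}$ equal intervals $I$, each with $N'=NT/P$ positions. Given its prefix, the law on each interval is $\alpha$-rare on a $\beta$-good tree. Hence
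$$\sum_I\big(U_I-(1+\mu)D_I\big)\le(v+o(1))NT.$$
By (F1), it follows that $D=\sum_ID_I+o(NT)$.

*Step 2: the cost is minimal.* Fix an integer $k$ and put $\alpha'=\alpha+2\gamma/k$. Flag $I$ if
$$Q(Z_I|B_{\le I})\ge2^{\alpha'N'}W(Z_I|c(B)).$$
The outputs that cause a flag have true probability at most $2^{-\alpha'N'}$.

Condition on the set of flagged intervals, and let $f$ be its size. Divide the positions of each flagged interval into $k$ nearly equal parts, and let $S_j$ be the union of the $j$th parts. For the conditional law, the chain rule and (F3) give
$$\sum_{j=1}^k\big(D-D(S_j^c)\big)\ge D(S_1\cup\dots\cup S_k)\ge f\alpha'N'.$$
So some $j$ has $D-D(S_j^c)-|S_j|E_c\ge fN'(\alpha-E_c)/k$. Applying Lemma V.3 to $S_j$ increases the value by at least $\mu fN'(\alpha-E_c)/k$.

The new law is $\alpha$-rare when the $P$ intervals are regarded as slots. Indeed, an unflagged interval is unchanged. In a flagged interval at most $2N'/k$ outputs become unrestricted, which multiplies the probability of the allowed set by at most $2^{2\gamma N'/k}$. The new value is therefore at most $(v+o(1))NT$.

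The flags have entropy at most $P=o(NT)$. Averaging over them and using (F2), we get $\mathbb Ef=o(P)$. For the original law this gives
$$\sum_ID_I\le\alpha'NT+\gamma N'\,\mathbb Ef=(\alpha'+o(1))NT.$$
Since $k$ is arbitrary, Step 1 yields $D\le(\alpha+o(1))NT$.

*Step 3: the uncertainty vanishes.* Choose $K$ with $\xi=\beta K-\alpha(K+1)>0$. Let $p_t$ be the $Q$-probability that the decoder of $B_t$ from $(B_{<t},Z_{t:t+K})$ errs. Conditioning on whether it errs, (F2) and (F3) give
$$D_{[t,t+K]}\ge\alpha(K+1)N+\xi Np_t-1 .$$
Sum over the $t\le T-K$ in one residue class modulo $K+1$. By (F1) and Step 2, the corresponding $p_t$ sum to $o(T)$. This holds for every class, so Fano's inequality gives
$$U\le\sum_{t\le T-K}(1+Np_t)+KN=o(NT).$$

As $D\ge\alpha NT$, we conclude that $v\le-\alpha$. Thus every law in the statement has $D-U\ge(\alpha-\mu\gamma-o(1))NT$, and $\mu$ is arbitrary. ∎

### C. A Kernel on Pairs of Paths

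Fix $\delta\in[\delta_0,\frac12)$ and write $\rho=R_{LP}(\delta)$. We regard a function of Hamming distance as a matrix indexed by $\{0,1\}^N$.

**Lemma V.5 (Kernel).** For large $N$ there are functions $\kappa,\phi$ on $\{0,\dots,N\}$, with $0\le\kappa\le\kappa(0)=1$, such that:

(a) $\kappa\succeq2^{-N(\rho+o(1))}$;

(b) the pointwise product $\kappa\phi$ is positive semidefinite, and $\phi(w)\le o(1)-(w/N-\delta)^+$;

(c) $\log\kappa(w)\le w\log\zeta+N\big(e(\delta)-\rho+o(1)\big)+O\big((w-\delta N)^+\big)$.

The error terms are uniform in $w$.

The proof is in Appendix B. We also need a standard pigeonhole regularization.

**Lemma V.6.** Let $\mathcal K\succeq0$ have nonnegative entries and be indexed by the paths of a tree. Cut the slots into $P$ intervals $I$ of $N'$ positions each. There are a set $\mathcal S$ of paths and numbers $n_I$ such that every prefix $b_{<I}$ has at most $n_I$ continuations $b_I$ in $\mathcal S$, and
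$$\sum_{b,b'\in\mathcal S}\mathcal K(b,b')\ge\frac{\|\mathcal K\|\prod_In_I}{2^P(N'+1)^{2P}} .$$

*Proof.* Let $u\ge0$ be a unit top eigenvector, and regard $\nu=u^2$ as a probability on paths. Classify the paths in its support by the integers
$$k_I=\min\{N',\lfloor-\log\nu(b_I|b_{<I})\rfloor\}.$$
There are at most $(N'+1)^P$ classes. Within a class we may take $n_I=2^{k_I+1}$, and $u(b)^2\le\prod_I2^{-k_I}$. By the triangle inequality for the seminorm of $\mathcal K$, the restriction $u_{\mathcal S}$ to some class satisfies $u_{\mathcal S}^T\mathcal Ku_{\mathcal S}\ge\|\mathcal K\|(N'+1)^{-2P}$. ∎

### D. Completing the Proof

By increasing $\delta$ slightly and using continuity, we may assume $R>\rho$. Put $e=e(\delta)-R$. Suppose a code of rate at least $R$ has exponent $\beta_0$, and that
$$\max(E_c,e)<\alpha<\beta<\beta_0 .$$

For a tree, let $d_t$ be the distance between the labels of $b$ and $b'$ in slot $t$, and put
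$$\mathcal K(b,b')=\prod_t\kappa(d_t).$$
Write $\mathcal K_J$ for the product over $t\in J$, and $d_J=\sum_{t\in J}d_t$.

Let $g$ be the limit superior of $\frac1{NT}\log\|\mathcal K\|$ over $\beta$-good trees, with $T$ a power of two. Lemmas V.1 and V.5(a) give
$$1\ge g\ge R-\rho>0 .$$

Take a sequence of trees attaining $g$. Apply Lemma V.6 with $P=2^{\lfloor(\log T)/2\rfloor}$ to obtain
$$\Xi:=\sum_{b,b'\in\mathcal S}\mathcal K(b,b')\ge2^{(g-o(1))NT}\prod_In_I. \tag{6}$$
For any two prefixes $b_{<I},b'_{<I}$, the sum over their continuations in $\mathcal S$ satisfies
$$\sum_{b_I,b_I'}\mathcal K_I\le n_I2^{(g+o(1))N'}. \tag{7}$$
For equal prefixes this follows from the definition of $g$. For different prefixes it then follows from the Cauchy–Schwarz inequality for the kernel $\mathcal K_I$.

Define a law on triples, symmetric in its first two components, by
$$Q(b,b',z)=\frac{\mathcal K(b,b')}{\Xi}\cdot\frac{\sqrt{W(z|c(b))W(z|c(b'))}}{\zeta^{\sum_td_t}},\qquad b,b'\in\mathcal S .$$
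Thus an output has law $W_*$ where the two labels differ, and the true law elsewhere.

Below, $J$ is a fixed dyadic subinterval of $[0,1]$ scaled to the $T$ slots. For large $T$ it is a union of intervals $I$, and we put $n_J=\prod_{I\subset J}n_I$. A sequence of events is *substantial* if its probabilities stay bounded away from zero along the subsequence under consideration. We write $U_J'$ for $U_J$ with $B'$ in place of $B$.

*Step 1: conditionally on any substantial event $\mathcal E$,*
$$D_J\le eN|J|+U_J'+o(NT). \tag{8}$$

The conditional law is at most $Q/Q(\mathcal E)$, so under it
$$H(B,B')+\mathbb E\log\mathcal K\ge\log\Xi-O(1).$$
The chain rule splits the left side into one term for each $I$. By (7) and Jensen's inequality, that term is at most $\log n_I+(g+o(1))N'$. Comparing with (6), and writing $\Pi=(B_{<J},B'_{<J})$, we get
$$H(B_J,B_J'|\Pi)+\mathbb E\log\mathcal K_J\ge\log n_J+gN|J|-o(NT).$$

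By Lemma V.5(b), the matrix with entries $\mathcal K(b,b')\phi(d_t)$ is positive semidefinite, so $\mathbb E_Q\phi(d_t)\ge0$. Hence $\mathbb E(d_t/N-\delta)^+=o(1)$ uniformly in $t$, and this remains true given $\mathcal E$. Lemma V.5(c) and $g\ge R-\rho$ now give
$$H(B_J,B_J'|\Pi)+\mathbb Ed_J\log\zeta\ge\log n_J-eN|J|-o(NT). \tag{9}$$

Conditioning on $\mathcal E$ changes the law of $Z_J$ given $(B,B')$ by an average divergence of at most $\log(1/Q(\mathcal E))$. Under $Q$ and given the two paths, their log-likelihood ratio on $J$ is a sum of independent bounded variables, each of mean zero by symmetry. Its mean absolute value is therefore $O(\sqrt{NT})$, also given $\mathcal E$. Hence
$$H(Z_J|B,B')\ge-\mathbb E\log W(Z_J|c(B))+\mathbb Ed_J\log\zeta-o(NT). \tag{10}$$

Finally,
$$\begin{aligned}H(B_J,B_J'|\Pi)+H(Z_J|B,B')&\le H(B_J,Z_J,B_J'|\Pi)\\&\le\log n_J+H(Z_J|B_{\le J})+U_J' .\end{aligned}$$
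Together with (9) and (10), this proves (8).

*Step 2: conditionally on any substantial event, $U_J$ and $U_J'$ are $o(NT)$.*

Let $u^*\le1$ be the supremum of the limits of $U_J/(N|J|)$, over dyadic $J$, subsequences and substantial conditioning events. By symmetry, $U_J'$ has the same supremum. Suppose $u^*>0$.

Choose a power of two $K$ with $\beta(1-1/K)\ge\alpha$. By Lemma V.4, there is a power of two $T_0$ such that $\alpha$-rare laws with $T_0$ sufficiently large slots have $D-U\ge(\alpha+e)/2$ per position.

Given $\varepsilon>0$, choose $J$, a subsequence and a substantial $\mathcal E$ under which $U_J\ge(u^*-\varepsilon)N|J|$. Cut $J$ into $T_0$ equal cells, and each cell into $K$ equal pieces. For a cell, let $\mathcal G$ be the event that its first piece of $B$ is decoded correctly from the preceding part of $B$ and the outputs in the cell.

Expand $U_J$ over the pieces by the chain rule. Each piece contributes at most $u^*+o(1)$ per position. By (F2), the first piece of the chosen cell contributes at most $(1-Q(\mathcal G|\mathcal E))u^*+o(1)$ per position, since it is determined on $\mathcal G$. Therefore
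$$Q(\mathcal G|\mathcal E)\le\varepsilon T_0K/u^*+o(1).$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which all $T_0$ decoders err. Then $Q(\mathcal E'|\mathcal E)\ge1-O(\varepsilon)$, so $\mathcal E'$ is substantial. By (F2), given $\mathcal E'$ we still have $U_J\ge(u^*-O(\varepsilon))N|J|$. Since $U_J'\le(u^*+o(1))N|J|$, inequality (8) gives
$$D_J-U_J\le(e+O(\varepsilon))N|J|.$$

On the other hand, given $\mathcal E'$ and $B_{<J}$, the law on $J$ is $\alpha$-rare when the cells are regarded as slots. The rare sets are the error sets of the decoders. So $D_J-U_J\ge\frac{\alpha+e}2N|J|$. For small $\varepsilon$ this is a contradiction, and hence $u^*=0$.

*Step 3: an error event that is too likely.*

By (7), the pairs that agree in the first $T/K$ slots have total weight at most
$$2^{(g(1-1/K)+o(1))NT}\prod_In_I ,$$
which is $o(\Xi)$ by (6). So $B$ and $B'$ differ in those slots with probability $1-o(1)$.

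Consider the decoder of those slots from all the outputs. When the paths differ there, it is wrong for at least one of them. By symmetry, the event that it is wrong for $B$ is substantial. Given this event, (F3), (8) and Step 2 yield
$$\alpha NT\le D\le eNT+o(NT).$$
This contradicts $\alpha>e$ and proves (2). Taking $\delta=\delta_0$ and using (1) gives the upper bound in (3). ∎

## VI. Proof of Theorem III.2

Here $\zeta$ is the erasure probability. Each $b_t$ has $p$ components, the $i$th with $2^{R_iN}$ possible values. A tree is good if stream $i$ has decoders with exponent $\beta_i$ for every $i$. After an arbitrarily small reduction of the $\beta_i$, Lemma V.1 holds with the same proof. In this section $T$ need not be a power of two.

Let $d(b,b')$ be the total distance between labels, and let $\mathcal M(b,b')=\zeta^{d(b,b')/2}$. This matrix is positive semidefinite. On the erasure channel, a second moment argument can replace Lemma V.4.

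**Lemma VI.1.** Suppose a function $f$ of the path can be decoded with error probability at most $P_e$ on every path of a set $\mathcal S$. Then
$$\sum_{b,b'\in\mathcal S:\ f(b)\ne f(b')}\zeta^{d(b,b')}\le8(NT+1)P_e\|\mathcal M\|\,|\mathcal S| ,$$
where $\mathcal M$ is restricted to $\mathcal S$.

*Proof.* Take a pair in the sum, and condition on the erasure of all positions where its labels differ. The decoder then errs with probability at least $\frac12$ for one of the two paths. Orient the pair away from that path.

Fix $b$ and $w$, and let $\mathcal N$ be the out-neighbors of $b$ at distance $w$. Send $b$, and let $X$ count the members of $\mathcal N$ consistent with the output. Then $\mathbb EX=|\mathcal N|\zeta^w$ and
$$\mathbb EX^2=\sum_{b',b''\in\mathcal N}\zeta^{w+d(b',b'')/2}\le\|\mathcal M\|\,\mathbb EX .$$
Also $\frac12\mathbb EX\le\mathbb E[X1_{\text{error}}]\le\sqrt{P_e\,\mathbb EX^2}$. Hence $\mathbb EX\le4P_e\|\mathcal M\|$. Sum over $b$, $w$ and the two orders of each pair. ∎

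### A. Bounding the Overlap

Let $g_i$ be the limit superior of $\frac1{NT}\log\|\mathcal M\|$ over good trees in which streams $1,\dots,i-1$ are the same on all paths. Clearly $g_{p+1}=0$. We claim that
$$g_i\le\max\Big\{g_{i+1},\ \sum_{j\ge i}R_j-\beta_i\Big\}. \tag{11}$$

Suppose $g_i>g_{i+1}$, and take trees attaining $g_i$. Lemma V.6 with $P=1$ gives sets $\mathcal S$ on which the entries of $\mathcal M$ sum to at least $|\mathcal S|2^{(g_i-o(1))NT}$.

Fix $K$, and consider prefixes of $\lceil T/K\rceil$ slots. Suppose two of them have $a$ and $a'$ continuations in $\mathcal S$. By Cauchy–Schwarz, the factors of $\mathcal M$ from the remaining slots sum to at most $\sqrt{aa'}\,2^{(g_i(1-1/K)+o(1))NT}$. The prefixes with a given value of stream $i$ form a tree to which $g_{i+1}$ applies. So the pairs that agree in stream $i$ on the prefix contribute at most
$$|\mathcal S|\,2^{(g_{i+1}/K+g_i(1-1/K)+o(1))NT},$$
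which is negligible.

For the other pairs, Cauchy–Schwarz and Lemma VI.1 give
$$|\mathcal S|^22^{(2g_i-o(1))NT}\le|\mathcal S|^2\sum\zeta^{d}\le|\mathcal S|^32^{(g_i-\beta_i(1-1/K)+o(1))NT}.$$
Since $\log|\mathcal S|\le NT\sum_{j\ge i}R_j$ and $K$ is arbitrary, (11) follows. Thus
$$g_1\le\Delta:=\max_i\Big(\sum_{j\ge i}R_j-\beta_i\Big)^+ .$$

### B. Pairs That Split in the First Stream

Take $\delta=\delta_0$ in Lemma V.5. Put $R'=\sum_{i\ge2}R_i$ and $g=R_1-R_{LP}>0$. Define
$$\theta_t(b,b')=\begin{cases}1\{b_t=b_t'\}&\text{if stream 1 agrees through slot } t,\\2^{-R'N}&\text{otherwise.}\end{cases}$$
Subtracting $2^{-R'N}$ from every entry leaves a block diagonal matrix with positive semidefinite blocks. So $\theta_t\succeq2^{-R'N}$.

Let $\mathcal K=\prod_t\kappa(d_t)\theta_t$, entrywise, and let $a(\mathcal S)$ be its average row sum when restricted to $\mathcal S$. By the Schur product theorem, the whole tree of Lemma V.1 has $a\ge2^{(g-o(1))NT}$.

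Consider the sets $\mathcal S$ consisting of all paths with a given prefix, and let $L$ be the number of slots after that prefix. Choose one that maximizes $a(\mathcal S)2^{-gNL/2}$. Then
$$NL\ge\log a(\mathcal S)\ge gN(L+T)/2-o(NT)\ge gNL-o(NT).$$
In particular $L\ge(g/2-o(1))T$.

A pair of nonzero weight that agrees in stream 1 in the next slot agrees in that whole slot. By maximality, such pairs carry at most a fraction $2^{-gN/2}$ of the weight. As in Section V-D, Lemma V.5(b) and Markov's inequality show that all but a vanishing fraction of the weight is on pairs with $\sum_t(d_t-\delta N)^+=o(NT)$.

Almost all the weight is therefore on pairs that split at once in stream 1 and, by Lemma V.5(c), satisfy
$$\mathcal K(b,b')\le\zeta^{d(b,b')}\,2^{NL(R_0-R_{LP}-R')+o(NT)} .$$
Apply Lemma VI.1 to these $L$ slots, with $P_e=2^{-\beta_1N(L-1)}$. We obtain
$$g\le R_0-R_{LP}-R'-\beta_1+\Delta ,$$
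which is the theorem. ∎

## VII. Examples

As in the simulations of [4], we take $n=15$. Tracking is in mean square.

### A. Example 1

Over an erasure channel with erasure probability $0.7$, the threshold for a scalar plant is exactly $|\lambda|=(20/17)^5\approx2.254$. The sphere-packing bound excludes only poles beyond about $2.60$. Over a binary symmetric channel with crossover probability $0.2$, the threshold is $(10/9)^5\approx1.694$.

With erasure probability $0.8$ and two unstable poles, the boundary is $|\lambda_1|^3|\lambda_2|=(10/9)^{15}\approx4.857$. The poles $(1.5,1.4)$ can be tracked and the poles $(1.5,1.45)$ cannot.

### B. Example 2

The erasure probability $0.3$ used in [4] lies outside our exact range for scalar plants. Condition (4) allows $|\lambda|\le8.61$, while sphere packing excludes only poles beyond about $17.5$. With $\delta=0.3175$ we have $R_{LP}(\delta)\approx0.21646$ and $e(\delta)/3\approx0.21662$. So (2) excludes every $|\lambda|\ge9.52$. The remaining gap in $\log|\lambda|$ is below $5\%$.

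## VIII. Conclusion

We determined the anytime exponent of symmetric binary-input channels with finitely many outputs at all rates between $R_{LP}$ and the critical rate. For sufficiently noisy channels, this gives the exact mean square tracking threshold of a scalar plant without feedback. In that range no scheme improves on time-invariant linear codes.

Several questions remain. We have not decided the case of equality in (4), the scalar mean square threshold for $\zeta<0.64$, or the threshold for general spectra. The restriction on $\zeta$ in the scalar case comes only from the kernel of Lemma V.5, whose rate is that of the first linear programming bound.

## References

[1] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

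[2] A. Sahai and S. Mitter, same title, "Part II: Vector systems," arXiv:cs/0610146.

[3] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] R. T. Sukhavasi and B. Hassibi, "Anytime reliable codes for stabilizing plants over erasure channels," arXiv:1103.4438.

[5] R. T. Sukhavasi and B. Hassibi, "Error correcting codes for distributed control," arXiv:1112.4236.

[6] A. Khina, W. Halbawi and B. Hassibi, "(Almost) practical tree codes," arXiv:1606.02463.

[7] S. Dittmer and R. Ostrovsky, "Explicit O(1) tree code," arXiv:2611.35200.

[8] H. Wang, "Explicit asymptotically good linear tree codes with efficient decoding," arXiv:2612.00857.

[9] M. S. Pinsker, "Bounds on the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, vol. 3, 1967.

[10] A. Sahai, "Why block length and delay behave differently if feedback is present," arXiv:cs/0610138.

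[11] H. Palaiyanur and A. Sahai, "On Haroutunian's exponent for parallel channels and an application to fixed-delay codes without feedback," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] A. Barg and A. McGregor, "Distance distribution of binary codes and the error probability of decoding," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] M. V. Burnashev, "On the BSC reliability function: Expanding the region where it is known exactly," *Probl. Inf. Transm.*, vol. 51, 2015.

[14] R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, "New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[15] S. Litsyn, "New upper bounds on error exponents," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[16] J. Friedman and J.-P. Tillich, "Generalized Alon–Boppana theorems and error-correcting codes," *SIAM J. Discrete Math.*, vol. 19, 2005.

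[17] M. Navon and A. Samorodnitsky, "Linear programming bounds for codes via a covering argument," *Discrete Comput. Geom.*, vol. 41, 2009.

## Appendix

### A. Proof of Lemma V.2

Let $\pi$ be the law of $c(B)$. Write $I(B;Z)=\min_q\mathbb E\,KL(Q_{Z|B}\|q)$. For fixed $q$, the unique best law of $Z$ given $B$ is proportional to $\sqrt{qW_{c(B)}}$. The objective is then $-2\sum_x\pi_x\log\langle\sqrt{W_x},\sqrt q\rangle$. Stationarity on the unit sphere gives
$$\sqrt q=a_0\sqrt{W_0}+a_1\sqrt{W_1},\qquad a_x=\frac{\pi_x}{\langle\sqrt{W_x},\sqrt q\rangle}.$$

If $a_0a_1=0$, then $D=0$. Otherwise put $u=a_0/a_1$. The two rows of the joint law of $(c(B),Z)$ are then $a_0a_1(uW_0+\zeta W_*)$ and $a_0a_1(u^{-1}W_1+\zeta W_*)$. By symmetry,
$$D=\frac{\psi(u)+\psi(1/u)}{u+1/u+2\zeta},\qquad\psi(u)=(u+\zeta)\,KL\Big(\frac{uW_0+\zeta W_*}{u+\zeta}\Big\|W_0\Big),$$
and $E_c=\psi(1)/(1+\zeta)$.

Let $\xi=W_*/W_0-1\ge-1$, which has mean zero under $W_0$. Taylor's formula
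$$(1+y)\ln(1+y)-y=y^2\int_0^1\frac{s\,ds}{1+(1-s)y}$$
gives
$$\psi(u)=\frac{\zeta^2}{\ln2}\,\mathbb E_{W_0}\Big[\xi^2\int_0^1\frac{s\,ds}{u+k}\Big],\qquad k=\zeta\big(1+(1-s)\xi\big).$$

Put $\sigma=u+1/u-2\ge0$. Then
$$\begin{aligned}\frac1{u+k}+\frac1{1/u+k}-\frac{u+1/u+2\zeta}{(1+\zeta)(1+k)}&=\frac\sigma{1+k}\Big[\frac{1-k}{(1+k)^2+k\sigma}-\frac1{1+\zeta}\Big]\\&\le\frac\sigma{1+\zeta}\cdot\frac{\zeta-3k}{(1+k)(1+3k)},\end{aligned}$$
because $(1-k)(1+3k)\le(1+k)^2$. It therefore suffices to show, for each $\xi$, that
$$\int_0^1\frac{s(\zeta-3k)}{(1+k)(1+3k)}\,ds\le0 .$$

If $\xi\ge0$, then $k\ge\zeta$ and the integrand is nonpositive. Otherwise $\zeta s\le k\le1$. The integrand is then at most $\zeta s(1-3s)$ on $[0,\frac13]$, and at most $\zeta s(1-3s)/8$ on $[\frac13,1]$. The integral is at most $\zeta(1-28/8)/54<0$. ∎

### B. Proof of Lemma V.5

We start from the eigenfunction form of the linear programming bound [16], [17]. The extra exponential factor below produces the one-sided estimate in (b).

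Let $\tau=\frac12-\sqrt{\delta(1-\delta)}$, so that $\rho=h(\tau)$ and $2\sqrt{\tau(1-\tau)}=1-2\delta$. Consider the subgraph of the $N$-cube on the weights in $[\tau N-\sqrt N,\tau N]$. Let $\Lambda$ be its top eigenvalue. Let $a\ge0$ be the corresponding eigenvector, extended by zero and normalized to have sum one. It depends only on weight.

On functions of weight, the adjacency operator is a symmetric tridiagonal matrix of growing size. Its diagonal is zero and its off-diagonal entries are $\sqrt{(j+1)(N-j)}$. Hence $\Lambda/N\to1-2\delta$.

For $x$ of weight $w$, put
$$f(w)=\sum_va(v)(-1)^{v\cdot x},\qquad u(w)=\frac{N-2w-\Lambda}{2N}=\delta-\frac wN+o(1),$$
$$\kappa=f^2\exp(-w/\sqrt N),\qquad\phi=u\exp(-\sqrt N\,u).$$

(a) Both factors of $\kappa$ have nonnegative Fourier coefficients. By Parseval's identity and Cauchy–Schwarz, the mean of $\kappa$ over the cube is at least $\exp(-\sqrt N)\sum a(v)^2\ge\exp(-\sqrt N)\,2^{-N\rho}$.

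(b) Multiplication by $N-2w$ acts on Fourier coefficients as the adjacency operator of the whole cube. So $uf$ has nonnegative coefficients, and $\kappa\phi$ is a positive multiple of $(uf)f$. Also $\phi\le1/\sqrt N$ when $u\ge0$, and $\phi\le u$ when $u<0$.

(c) Let $K_j(w)$ be the coefficient of $y^j$ in $(1-y)^w(1+y)^{N-w}$. Then $f$ is a convex combination of the functions $K_j/\binom Nj$, with $j\le\tau N$ and $\binom Nj=2^{N(\rho-o(1))}$.

On the circle $|y|^2=\tau/(1-\tau)$, the number $q=|1-y|^2/(2+2|y|^2)$ is at least $\delta$, and $1-q=|1+y|^2/(2+2|y|^2)$. Cauchy's estimate gives
$$K_j(w)^2\le2^{N(1+\rho)}\max_{\delta\le q\le1}q^w(1-q)^{N-w}.$$
With $\omega=w/N$, it follows that
$$\frac1N\log\frac{\kappa(w)}{\zeta^w}\le1-\rho+o(1)+\max_{\delta\le q\le1}\Big[\omega\log\frac q\zeta+(1-\omega)\log(1-q)\Big].$$

For $\omega\le\delta$ the maximum is at $q=\delta$. It is nondecreasing in $\omega$ because $\delta\ge\delta_0$, so it is at most $e(\delta)-1$. For $\omega>\delta$ it equals $e(\omega)-1$, which is at most $e(\delta)-1+O(\omega-\delta)$ by convexity. ∎

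### C. Proof of Lemma IV.1

Choose a real basis in which $F$ is block diagonal and the eigenvalues within each block have a common modulus. Give coordinate $i$ the exponent $r_i$ of its block, with $r_i=0$ for blocks that are not unstable. Fix a small $\sigma>0$, and group $\ell$ plant steps into one slot, with $\ell$ large.

*Sufficiency.* By observability, at the start of slot $s$ the observer has an estimate $\xi_s$ of the state whose error is bounded independently of $\ell$. Starting from $q_0=0$, it computes
$$a_s=\lfloor\xi_s-F^\ell q_{s-1}\rfloor,\qquad q_s=F^\ell q_{s-1}+a_s .$$
Then $q_s$ also has bounded error, and $|a_s^{(i)}|\le2^{\ell(r_i+\sigma)}$. So the integer vectors $a_s$ need rate $(\sum r_i+O(\sigma))/n$.

By (4), the linear code of Section III carries them with an exponent larger than $\eta(r_1+\sigma)/n$. The estimator runs the same recursion on the decoded vectors and propagates the result by $F$. If the earliest decoding error is $d$ slots old, the estimation error is $O(2^{\ell(r_1+\sigma)d})$. Its $\eta$th moment is therefore bounded by a convergent geometric series.

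*Necessity.* For each unstable coordinate let $k_i=\lfloor\ell(r_i-2\sigma)\rfloor$. The encoder simulates the plant and its observer. At the first step of slot $s$, it sets coordinate $i$ of the process noise to $a2^{-k_i}b_s^{(i)}$. Here $b_s^{(i)}\in\{0,\dots,2^{k_i}-1\}$ is the message of stream $i$, and $a>0$ is small enough to respect the noise bound. All other noise is zero.

On a block with exponent $r$ and $k$ bits per coordinate, $\|F^{-\ell}\|_\infty\le\vartheta:=2^{-\ell(r-\sigma)}$. Suppose two message sequences first differ, within that block, in slot $s$. One step into slot $t\ge s$, their states in that block are separated by at least
$$a\vartheta^{-(t-s)}\Big(2^{-k}-\frac\vartheta{1-\vartheta}\Big)\ge a2^{-k-1}\vartheta^{-(t-s)} .$$
Decode each block to the message sequence whose state is nearest to the estimate. By Markov's inequality, an error in slots up to $s$ has probability $O(\vartheta^{\eta(t-s)})$. Stream $i$ thus has rate $k_i/(n\ell)$ and exponent $\eta(r_i-\sigma)/n$. Positive exponents force the total rate to be at most one. ∎

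### D. The Constants

Let $q=(V_0+V_1)/2=(\sqrt{W_0}+\sqrt{W_1})^2/(2+2\zeta)$. On the support of $W_0$ we have $V_0^2/(W_0q)=2/(1+\zeta)$, which gives $R_c+E_c=R_0$.

Put $s=(1-\zeta)/(1+\zeta)$, so that $R_0=\log(1+s)$. Under $V$, the posterior bias of the input is $(\sqrt{W_0}-\sqrt{W_1})/(\sqrt{W_0}+\sqrt{W_1})$, whose second moment is $s$. Pinsker's inequality gives $R_c\ge s/(2\ln2)\ge R_0/2$. This proves (1). In particular $E_c<2R_c$, so the line $\beta=2R$ meets the sphere-packing curve below the critical rate.

As a function of $s$,
$$R_{LP}=h\Big(\frac{1-\sqrt{1-s^2}}2\Big).$$
With $s=1/\cosh y$, its derivative in $s$ is $y/(\ln2\,\sinh y)$, which increases with $s$. So $R_{LP}$ is strictly convex in $s$, with values $0$ and $1$ at the endpoints. This has two consequences. First, $R_{LP}<s=R_c$ on every erasure channel. Second, since $R_0$ is concave in $s$, the ratio $R_{LP}/R_0$ decreases as $\zeta$ increases.

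The ranges in Section IV therefore follow from (1) and three evaluations.

| $\zeta$ | $R_{LP}$ | Upper limit required |
|---|---|---|
| $0.45$ | $0.23008$ | $R_0/2\approx0.23197$ |
| $0.64$ | $0.09502$ | $R_0/3\approx0.09543$ |
| $0.74$ | $0.05005$ | $R_0/4\approx0.05023$ |
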